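# The Exact Threshold for Estimating the Number of Communities in Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential estimators of the number of communities repeatedly ask whether a block is one Erdős–Rényi graph or should be split. We determine when this question can be answered in the noisy regime, where every method misclassifies a positive fraction of the nodes. We treat assortative (positive semidefinite) block models with a fixed number of communities, arbitrary proportions, and average degree tending to infinity at any rate.

A variational formula assigns a critical strength to a splitting of the blocks. Below it, the split and unsplit models are mutually contiguous, even when both contain recoverable communities. Above it, they can be told apart with exponentially small error. Apart from models lying exactly at a threshold, this classifies such block models up to contiguity and identifies those whose number of communities can be estimated.

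When one block is cut in half and the coarse signal exceeds a constant, the threshold is explicit. It is a Kesten–Stigum bound inside the block, weighted by posterior membership probabilities, and it lies strictly below the usual spectral threshold.

## 1 Introduction

### 1.1 Motivation

Jha, Li and Barnett (2025) [1] estimate the number of communities by clustering the graph and testing, through a second eigenvalue, whether each cluster is Erdős–Rényi. Their motivation is single-cell data, where the out-in ratio is large. Their simulations suggest that looking inside blocks tolerates a larger out-in ratio than looking at the spectrum of the whole graph.

Their theory assumes exact recovery of the labels, which is impossible once the out-in ratio is close enough to one. This leaves a basic question. When the blocks themselves are only partly recoverable, how weak can a split inside a block be before no method can count the communities?

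### 1.2 Stochastic Block Models

Sharp testing thresholds for the stochastic block model (SBM) are well understood when the null hypothesis has no communities. Mossel, Neeman and Sly (2015) [2] and Banerjee (2018) [3] proved that the symmetric two-block model is contiguous to an Erdős–Rényi graph below the Kesten–Stigum bound. Coja-Oghlan et al. (2018) [4] and Mossel, Sly and Sohn (2024) [5] obtained contiguity up to the recovery threshold for sparse models with more blocks. El Alaoui, Krzakala and Jordan (2020) [6] did so for a spiked Wigner matrix against pure noise.

Above the recovery threshold, Deshpande, Abbe and Montanari (2017) [7], Lelarge and Miolane (2019) [8] and Reeves, Mayya and Volfovsky (2019) [9] computed the mutual information up to an error $o(n)$. That precision cannot rule out a consistent test.

### 1.3 Estimating the Number of Communities in SBM

Earlier results fall into three groups: i) consistency under a diverging signal, ii) counting of outlying eigenvalues, and iii) lower bounds.

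The first group includes Lei (2016) [10], Wang and Bickel (2017) [11] and [1]. In the second, Bordenave, Lelarge and Massoulié (2018) [12], Le and Levina (2022) [13] and Dong and McKenzie (2026) [14] use non-backtracking or Bethe Hessian matrices, which register the eigenvalues above the Kesten–Stigum bound. Peel and Schaub (2024) [15] and Li and Peel (2026) [16] give heuristic and numerical evidence that coarse and fine partitions interact, and that belief propagation can resolve communities missed by the spectrum.

In the third group, Jin et al. (2023) [17] show that consistent estimation is impossible when the signal-to-noise ratio of the weakest eigenvalue tends to zero, and possible when it diverges fast enough. Jung, Chung and Lee (2020) [18] test the rank of a weak spike in a Wigner matrix. Skeja et al. (2026) [19] find sharp thresholds for counting planted dense subgraphs by low-degree polynomials. We know of no earlier sharp information-theoretic threshold between two block models that both have recoverable communities.

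This paper proves: i) a sharp threshold for testing a block model against a refinement of it, ii) a classification of block models up to contiguity, iii) a necessary and sufficient condition, away from the threshold, for estimating the number of communities, and iv) an explicit threshold for splitting one block.

*Organization of the Paper.* Section 2 defines the model, the threshold and an estimator. Section 3 states the results and compares them with earlier work. Section 4 lists what remains open. All proofs are in the Supplement that follows.

## 2 Preliminaries

### 2.1 Stochastic Block Model

Let $p=p_n\in(0,1/2]$ satisfy $np\to\infty$, and put $\sigma=\sqrt{p(1-p)}$. A *model* is a finitely supported probability measure $\nu$ on $\mathbb R^r$ that does not depend on $n$. Its atoms are the communities, and $K(\nu)$ is their number. Draw $X_1,\dots,X_n$ independently from $\nu$, and join pairs independently with

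$$
\mathbb P(A_{ij}=1\mid X)=p+\frac{\sigma}{\sqrt n}\,X_i\cdot X_j .
$$

This covers every connectivity matrix $p\mathbf 1\mathbf 1^\top+\sigma n^{-1/2}B$ with $B$ fixed and positive semidefinite. In this scaling the Kesten–Stigum bound compares the eigenvalues of $\mathbb E XX^\top$ with $1$.

Write $\mathbb P_\nu$ for the law of the graph and $\bar A_{ij}=(A_{ij}-p)/\sigma$. The likelihood ratio against the Erdős–Rényi graph is

$$
Z_\nu=\int\prod_{i<j}\Big(1+\frac{\bar A_{ij}\,x_i\cdot x_j}{\sqrt n}\Big)\,d\nu^{\otimes n}(x).
$$

Two models are *mutually contiguous* if the same sequences of events have vanishing probability under both. No test can then have both errors tending to zero. They are *exponentially separated* if some test has both errors at most $e^{-cn}$ for some $c>0$ and all large $n$. Matrices and tensors carry the Frobenius norm.

### 2.2 Main Idea

We describe a splitting of blocks by starting from the finer model.

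**Definition 2.1.** Let $X\sim\nu$, let $U$ be its orthogonal projection on a subspace $V$, and let $\xi=X-U$. We call $V$ a *merging* if $\mathbb E[\xi\mid U]=0$. For $s\ge0$, let $\nu_s$ be the law of $U+\sqrt s\,\xi$.

Communities with the same value of $U$ form one block of $\nu_0$. The condition $\mathbb E[\xi\mid U]=0$ makes the communities inside a block have the same expected edge density toward every block. The parameter $s$ is the strength of the split.

Heuristically, the graph gives each node a noisy Gaussian reading of its label. Its accuracy is set by the following variational problem, familiar from [8, 9]. For $Q\succeq0$ and $z\sim N(0,I)$, let

$$
\psi_\nu(Q)=\mathrm{KL}\big(\mathrm{Law}(Q^{1/2}X+z)\,\|\,N(0,I)\big),\qquad
\Phi_\nu(Q)=\psi_\nu(Q)-\tfrac14\|Q\|^2,\qquad
F(\nu)=\max_{Q\succeq0}\Phi_\nu(Q).
$$

A *maximizer of $\nu$* is a maximizer of $\Phi_\nu$. The *critical strength* of a merging is

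$$
s_c=\sup\{s\ge0:\ F(\nu_s)=F(\nu_0)\}.
$$

We will show that directions which receive no reading cannot be detected consistently by any statistic.

### 2.3 The Visible Model

**Lemma 2.2.** (a) The range of any maximizer of $\nu$ is a merging, and it has $s_c\ge1$.

(b) For any merging, $F(\nu_s)$ is nondecreasing in $s$. For $s<s_c$, the maximizers of $\nu_s$ are those of $\nu_0$. If $\xi\not\equiv0$ then $0<s_c<\infty$.

**Definition 2.3.** A model is *regular* if the range of each of its maximizers has $s_c>1$. By Lemma 2.2(b), these ranges then coincide. The law $\nu^\circ$ of the projection of $X$ on the common range is the *visible model*, and $\kappa(\nu)=K(\nu^\circ)$ is the number of *visible communities*.

By Lemma 2.2(a), a model fails to be regular only if it lies exactly at a threshold $s_c=1$.

### 2.4 Sequential Likelihood Tests

Fix bounds $\bar K$ and $\bar R$. Let $\Theta_k$ be the set of models with at most $k$ atoms, all in the ball of radius $\bar R$ in $\mathbb R^{\bar K}$.

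**Algorithm 1.**

1. Compute $\ell_k=\max_{\nu'\in\Theta_k}\log Z_{\nu'}$ for $k=1,\dots,\bar K$.
2. Return the first $k$ with $\ell_{\bar K}-\ell_k\le n^{3/4}$, and call it $\hat K$.

The algorithm serves to locate the statistical limit. We do not claim that it runs in polynomial time.

## 3 Main Results

### 3.1 Asymptotic Null

**Theorem 3.1 (Contiguity).** For every model, every merging and every $s<s_c$, the laws $\mathbb P_{\nu_s}$ and $\mathbb P_{\nu_0}$ are mutually contiguous.

There is no condition on the coarse model $\nu_0$. It may be far above its recovery threshold, have symmetries, or lie at a phase transition of its own.

### 3.2 Asymptotic Power

**Theorem 3.2 (Separation).** For every $s>s_c$, the laws $\mathbb P_{\nu_s}$ and $\mathbb P_{\nu_0}$ are exponentially separated.

The next result compares arbitrary regular models, which need not be nested. We place them in a common space by adding zero coordinates.

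**Theorem 3.3 (Classification).** Let $\nu$ and $\nu'$ be regular. If an orthogonal map sends $\nu^\circ$ to $\nu'^\circ$, then $\mathbb P_\nu$ and $\mathbb P_{\nu'}$ are mutually contiguous. Otherwise they are exponentially separated.

**Corollary 3.4 (Consistency of $\hat K$).** Let $\nu\in\Theta_{\bar K}$ be regular.

(a) $\mathbb P_\nu(\hat K=\kappa(\nu))\to1$. If $\mathbb EX=0$, this remains true when $p$ is replaced by the observed edge density.

(b) The model $\nu^\circ$ is regular, and $\kappa(\nu^\circ)=K(\nu^\circ)$. Every estimator that is consistent for the number of communities under $\nu^\circ$ converges in probability to $\kappa(\nu)$ under $\nu$.

Hence the number of communities can be estimated consistently on the class of regular models in $\Theta_{\bar K}$ with $\kappa=K$. Adding any other regular model of $\Theta_{\bar K}$ to this class makes consistent estimation impossible.

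### 3.3 Splitting One Block

Let $U$ have $K\ge2$ atoms, one of which is $u_*$, with mass $\pi$. Let $\xi$ be an independent uniform sign when $U=u_*$, and zero otherwise. For $\lambda>0$, let $\nu_s$ be the law of $(\sqrt\lambda\,U,\sqrt s\,\xi)$. Given a maximizer $Q$ of the coarse model, put

$$
w=\mathbb P\big(U=u_*\mid Q^{1/2}\sqrt\lambda\,U+z\big).
$$

**Theorem 3.5 (Within-block threshold).** For every $\lambda$ and every such $Q$, we have $s_c\le(\mathbb Ew^2)^{-1/2}$. There is a constant $\lambda_0$, depending only on the law of $U$, such that for $\lambda\ge\lambda_0$ the maximizer $Q$ is unique and

$$
s_c=(\mathbb Ew^2)^{-1/2}.
$$

In that case $\nu_s$ is regular with $\kappa=K$ for $s<s_c$, and regular with $\kappa=K+1$ for $s_c<s\le1/\pi$.

The split adds the eigenvalue $\mu=s\pi$ to $\mathbb EXX^\top$. Since $\pi^2\le\mathbb Ew^2\le\pi$, the threshold lies between two natural benchmarks.

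| Benchmark | Condition for detecting the split |
|---|---|
| Kesten–Stigum bound for the whole graph | $s^2\pi^2>1$ |
| Exact threshold, $\lambda\ge\lambda_0$ | $s^2\,\mathbb Ew^2>1$ |
| Kesten–Stigum bound inside the true block | $s^2\pi>1$ |

For example, take two equal blocks, $U=\pm1$, and $\lambda\ge\lambda_0$. Then $\mathbb Ew^2=(1+q)/4$, where $q>0$ solves $q=\mathbb E\tanh(\lambda^2q+\lambda\sqrt q\,z)$. Two communities can be told from three if $\mu^2(1+q)>1$, and cannot if $\mu^2(1+q)<1$.

### 3.4 Comparisons

#### 3.4.1 Methodological Comparison

Against an Erdős–Rényi null, the likelihood ratio is one partition function and its second moment can be computed. Here it is a ratio of two exponentially large partition functions. We replace the second moment method by two steps.

First, we move from $\nu_0$ to $\nu_s$ in finitely many small increments, placing each increment on a random subset of the pairs. This reduces contiguity to an $O(1/n)$ bound on the posterior correlations of $\xi$.

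Second, we prove that bound by a cavity argument, in the tradition of Talagrand (2011) [20] and [6]. The difficulty is that the overlap of the coarse labels is known only up to a small constant. The argument is arranged so that this constant always multiplies the quantity being bounded.

The free energy calculation in Section S2 adapts known arguments from [7–9] and El Alaoui and Krzakala (2018) [21].

#### 3.4.2 Theoretical Comparisons

For the models of Section 2.1, Corollary 3.4 settles the constant signal-to-noise regime left between the bounds of [17], apart from the threshold itself.

If all nonzero eigenvalues of $\mathbb EXX^\top$ exceed one, then $\nu$ is regular and $\kappa=K$ (see Section S1). This agrees with the spectral results. Theorem 3.5 shows that the spectral condition is not necessary. With $K$ equal blocks, the critical value of $\mu^2$ tends to $1/K$ as $\lambda\to\infty$. This measures the gain from looking inside blocks that was suggested in [1].

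## 4 Discussion

Away from its thresholds, a noisy assortative block model determines its visible model and nothing more. Several questions remain open. We do not treat the threshold itself, bounded degree, growing $K$, or indefinite connectivity. We also do not know the full range of $\lambda$ in which the explicit formula is exact.

The main practical question is whether a fast test attains $s^2\mathbb Ew^2=1$. A natural candidate is the within-block eigenvalue test of [1], with hard cluster assignments replaced by posterior weights.

## Supplement

Throughout, $\delta=(np)^{-1/2}\to0$, so that $|\bar A_{ij}|/\sqrt n\le\delta$. The constants $C,c>0$ do not depend on $n$, and $n$ is large.

### S1 The variational problem

For $y=Q^{1/2}X+z$, put $\hat x=\mathbb E[X\mid y]$ and $\Sigma=\operatorname{Cov}(X\mid y)$. Given $X$, the log-likelihoods of the atoms form a Gaussian vector whose mean and covariance are linear in $Q$. So $\psi_\nu$ is smooth up to the boundary of the cone. We use the standard identities (Reeves, Pfister and Dytso (2018) [22])

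$$
\nabla\psi_\nu(Q)=\tfrac12\mathbb E\,\hat x\hat x^\top,\qquad
\nabla^2\psi_\nu(Q)[H,H]=\tfrac12\mathbb E\operatorname{tr}(H\Sigma H\Sigma). \tag{1}
$$

**Proof of Lemma 2.2(a).** At a maximizer, the matrix $Q-2\nabla\psi_\nu(Q)$ is positive semidefinite and orthogonal to $Q$. It therefore vanishes on the range of $Q$. At $v\in\ker Q$ its quadratic form equals $-\mathbb E(v\cdot\hat x)^2\le0$. Hence

$$
Q=2\nabla\psi_\nu(Q)=\mathbb E\,\hat x\hat x^\top. \tag{2}
$$

With $V=\operatorname{range}Q$, this gives $\mathbb E[\xi\mid y]=0$. Distinct values of $U$ give distinct Gaussian translates, which are linearly independent. So $\mathbb E[\xi\mid U]=0$.

Also $F(\nu_0)\ge\Phi_{\nu_0}(Q)=F(\nu)$. By the monotonicity proved below, $s_c\ge1$. ∎

At any maximizer we also have

$$
\mathbb E\operatorname{tr}(H^\top\Sigma H\Sigma)\le\|H\|^2\quad\text{for every matrix }H. \tag{3}
$$

For $H\succeq0$ this is the second-order condition, since the gradient vanishes by (2). In general, take a singular value decomposition $H=\sum_a t_au_av_a^\top$. The left side of (3) is $\mathbb E\sum_{a,b}t_at_b(u_a^\top\Sigma u_b)(v_a^\top\Sigma v_b)$. Cauchy–Schwarz reduces the claim to the matrices $\sum t_au_au_a^\top$ and $\sum t_av_av_a^\top$.

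**Proof of Lemma 2.2(b).** For $s>0$, rescaling the blocks of $Q$ gives

$$
F(\nu_s)=\max_{\Gamma\succeq0}\Big\{\psi_\nu(\Gamma)-\tfrac14\big(\|\Gamma_{UU}\|^2+2s^{-1}\|\Gamma_{U\xi}\|^2+s^{-2}\|\Gamma_{\xi\xi}\|^2\big)\Big\}.
$$

Restricting to $\Gamma$ supported on $V$ gives $F(\nu_0)$. The objective is nondecreasing in $s$, and strictly increasing unless $\Gamma$ is supported on $V$. This proves the first two claims.

Let $P$ be the projection on $V$. By (1), $\nabla\psi_\nu(P\Gamma P)$ is supported on $V$ and the Hessian is bounded. Hence $\psi_\nu(\Gamma)\le\psi_\nu(P\Gamma P)+C\|\Gamma-P\Gamma P\|^2$, which gives $s_c>0$.

Let $\mathcal M$ be the set of maximizers of $\nu_0$. For $Q\in\mathcal M$ and $y=Q^{1/2}U+z$, set

$$
\Sigma_U=\operatorname{Cov}(U\mid y),\qquad \Sigma_\xi=\mathbb E[\xi\xi^\top\mid y].
$$

For $s<s_c$, the matrix $Q$ is a maximizer of $\nu_s$, with posterior covariance $\Sigma_U\oplus s\Sigma_\xi$. Apply (3) to $H$ supported on a single block, and let $s\uparrow s_c$. If $\xi\not\equiv0$, we obtain $s_c<\infty$ and

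$$
s_c^2\,\mathbb E\operatorname{tr}(H^\top\Sigma_\xi H\Sigma_\xi)\le\|H\|^2,\qquad
s_c\,\mathbb E\operatorname{tr}(H^\top\Sigma_\xi H\Sigma_U)\le\|H\|^2. \tag{4}
$$

This completes the proof. ∎

When $V$ is the range of a maximizer, (4) and Jensen's inequality show that the eigenvalues of $\mathbb E\xi\xi^\top$ are at most one. They are also eigenvalues of $\mathbb EXX^\top$, because $\mathbb EU\xi^\top=0$. This proves the claim in Section 3.4.2.

### S2 Free energies

We need an extended experiment on $N$ nodes, where $n\le N\le n+2\sqrt n$. Fix $B,\Gamma\succeq0$ and $\eta\in[0,1/2]$. The labels $X_i$ are independent with law $\nu$.

Each pair $e=\{i,j\}$ carries an observed *mark* $B_e$. The marks are i.i.d. symmetric matrices, independent of the labels, with $\|B_e\|\le C$ and $\mathbb E\|B_e-B\|\le C\eta$. The pair is an edge with probability $p+\sigma X_i\cdot B_eX_j/\sqrt n$. We also observe $y_i=\Lambda X_i+z_i$, where $\Lambda=\Gamma^{1/2}$.

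For a prior $\nu'$, let

$$
Z=\int\prod_{e}\Big(1+\frac{\bar A_e\,x_i\cdot B_ex_j}{\sqrt n}\Big)\prod_ie^{y_i\cdot\Lambda x_i-\|\Lambda x_i\|^2/2}\,d\nu'^{\otimes N}(x).
$$

The estimates below are uniform in $N$ and in $\nu'$ supported in a fixed ball.

**Lemma S1.** For $t\le1$, we have $\mathbb P(|\log Z-\mathbb E\log Z|>tn)\le Ce^{-ct^2n}$. This also holds if the $y_i$ are generated with another bounded matrix in place of $\Lambda$.

*Proof.* Condition on $(X,z)$ and reveal the pairs one at a time. The martingale increments are at most $C\delta$ and have conditional variance at most $C/n$. Freedman's inequality gives the bound around the conditional mean.

The conditional mean is $C\sqrt n$-Lipschitz in $z$. Changing one $X_i$ changes it by at most $C+CN(\sigma/\sqrt n)\delta\le C$. Gaussian concentration and the bounded differences inequality finish the proof. ∎

**Lemma S2.** (a) If $\nu'=\nu$, then $n^{-1}\mathbb E\log Z=F_B(\Gamma)+O(\eta)+o(1)$, where

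$$
F_B(\Gamma)=\max_{Q\succeq0}\big\{\psi_\nu(\Gamma+B^{1/2}QB^{1/2})-\tfrac14\|Q\|^2\big\}.
$$

(b) In the original experiment, $n^{-1}\mathbb E_\nu\log Z_{\nu'}\le\bar F(\nu,\nu')+o(1)$, where

$$
\bar F(\nu,\nu')=\max_{Q\succeq0,\;O\text{ orthogonal}}\Big\{\Phi_\nu(O^\top QO)-\mathrm{KL}\big(Q^{1/2}OX+z\,\big\|\,Q^{1/2}X'+z\big)\Big\}.
$$

Here $X\sim\nu$, $X'\sim\nu'$, and the divergence is between the laws.

*Proof.* Put $v_i=B^{1/2}x_i$ and $v_i^*=B^{1/2}X_i$. Replace the pairs, one at a time, by Gaussian observations $v_i^*\cdot v_j^*/\sqrt N+z_{ij}$ with their likelihood factors.

Let $\langle\cdot\rangle$ be the Gibbs measure without the current pair. Given the labels and the mark,

$$
\mathbb E\bar A_e=X_i\cdot B_eX_j/\sqrt n,\qquad \mathbb E\bar A_e^2=1+O(\delta).
$$

A second-order expansion of the logarithm shows that either kind of observation contributes

$$
\frac1n\,\mathbb E\Big[(v_i^*\cdot v_j^*)\langle v_i\cdot v_j\rangle-\tfrac12\langle v_i\cdot v_j\rangle^2\Big]+O\Big(\frac{\eta+\delta}n\Big)
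$$

to $\mathbb E\log Z$. So it suffices to treat the Gaussian experiment. Let $R=N^{-1}\sum_i v_i^1v_i^{2\top}$ for two independent Gibbs samples.

*Lower bound in (a).* Give the pair observations signal-to-noise ratio $t$, and add observations $((1-t)Q)^{1/2}v_i^*+z_i'$. Gaussian integration by parts and Bayes' rule show that the $t$-derivative of $N^{-1}\mathbb E\log Z$ is

$$
\tfrac14\mathbb E\langle\|R-Q\|^2\rangle-\tfrac14\|Q\|^2+O(1/N).
$$

The value at $t=0$ is $\psi_\nu(\Gamma+B^{1/2}QB^{1/2})$. Integrating gives the bound.

*Upper bounds.* The signal term in the exponent is $\frac N2\|M(x)\|^2+O(1)$, where $M(x)=N^{-1}\sum_iv_iv_i^{*\top}$. For $M$ ranging over a finite $\epsilon$-net of the possible values,

$$
\tfrac12\|M(x)\|^2\le\max_M\big\{\operatorname{tr}(M^\top M(x))-\tfrac12\|M\|^2\big\}+\tfrac12\epsilon^2.
$$

Thus $Z\le Ce^{N\epsilon^2/2}\sum_MZ_M$, where $Z_M$ has the linearized signal term. Each $\log Z_M$ has variance $O(N)$, by the Gaussian Poincaré and Efron–Stein inequalities. It therefore suffices to bound each $\mathbb E\log Z_M$.

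Write $M=QO$ with $Q\succeq0$ and $O$ orthogonal. Interpolate between

$$
\sum_i\Big(z_i'\cdot Q^{1/2}v_i-\tfrac12v_i\cdot Qv_i\Big)
\quad\text{and}\quad
\sum_{i<j}\Big(\frac{z_{ij}\,v_i\cdot v_j}{\sqrt N}-\frac{(v_i\cdot v_j)^2}{2N}\Big),
$$

keeping the other terms fixed. The derivative of $N^{-1}\mathbb E\log Z_M$ is $\frac14\|Q\|^2-\frac14\mathbb E\langle\|R-Q\|^2\rangle+O(1/N)$.

At the first endpoint the integral factorizes over nodes. Each factor is the density, relative to a standard Gaussian, of $(Q^{1/2}B^{1/2}X'+z',\Lambda X'+z)$, evaluated at $(Q^{1/2}OB^{1/2}X+z',\Lambda X+z)$. Its expected logarithm is $\psi_\nu(\Gamma+B^{1/2}O^\top QOB^{1/2})$ minus the divergence of the second law from the first. Since $\|M\|=\|Q\|$, letting $\epsilon\to0$ gives both upper bounds. ∎

### S3 Overlaps

In Sections S3–S5, fix a merging with $\xi\not\equiv0$ and a value $s_0\in[0,s_c)$. Put $B=P+s_0P^\perp$ and $\rho=s_0/s_c<1$. For $\eta\in(0,1/2]$ and $s,s'\ge0$ within $\eta/2$ of $s_0$, use the marks

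$$
B_e=\begin{cases}(P+sP^\perp)/(1-\eta)&\text{with probability }1-\eta,\\ (s'-s)P^\perp/\eta&\text{with probability }\eta.\end{cases} \tag{5}
$$

From now on $\langle\cdot\rangle$ is the posterior. Given the data, the true labels are distributed as one more posterior sample. For two samples, let $R=N^{-1}\sum_ix_i^1x_i^{2\top}$, with diagonal blocks $R^U$ and $R^\xi$.

**Lemma S3.** For every $\epsilon>0$ there are $\Gamma$ supported on $V$ with $\|\Gamma\|\le\epsilon$, a matrix $Q_0\in\mathcal M$, and $\eta_0,c>0$ such that, for $\eta\le\eta_0$,

$$
\mathbb E\big\langle\mathbf 1\{\|R^U-Q_0\|>\epsilon\ \text{ or }\ \|R^\xi\|>\epsilon\}\big\rangle\le e^{-cn}.
$$

*Proof.* Let $V'$ be $V$ or $\mathbb R^r$. The function $F_B$ is Lipschitz. Its restriction to matrices on $V'$ is therefore differentiable at almost every $\Gamma$ that is positive definite on $V'$. Take such a $\Gamma$, and denote the gradient by $Q_\Gamma/2$.

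For a matrix $H$ on $V'$, generate the $y_i$ with $\Lambda'=\Lambda+t\Lambda^{-1}H$, but keep $\Lambda$ in the definition of $Z$. Taking the second sample in $R$ to be the truth, the new partition function is

$$
Z'=Z\,\big\langle e^{tN\operatorname{tr}(H^\top R)}\big\rangle .
$$

By nonnegativity of relative entropy, $\mathbb E\log Z'$ is at most the correctly specified free energy for $\Lambda'$. That free energy depends only on $\Lambda'^\top\Lambda'=\Gamma+t(H+H^\top)+O(t^2)$. So Lemma S2 gives

$$
n^{-1}\mathbb E\log(Z'/Z)\le t\operatorname{tr}(H^\top Q_\Gamma)+o(t)+C\eta+o_n(1).
$$

Given $\epsilon'>0$, choose $t$ and then $\eta_0$ small. Lemma S1 and Markov's inequality show that $\operatorname{tr}(H^\top(R-Q_\Gamma))>\epsilon'$ has exponentially small probability. Using finitely many $H$, the $V'$-block of $R$ is as close to $Q_\Gamma$ as we wish, off an exponentially small event.

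By the envelope theorem, $Q_\Gamma$ is the $V'$-block of $2\nabla\psi_\nu(\Gamma+B^{1/2}QB^{1/2})$ for a maximizing $Q$. As $\Gamma\to0$, such $Q$ approach $\mathcal M$ by Lemma 2.2(b). By (2), so does $Q_\Gamma$. Taking $V'=V$ and $\Gamma$ small proves the claim about $R^U$.

For $R^\xi$, add independent Gaussian observations of the labels, so that the total $\Gamma$ is a small differentiability point for $V'=\mathbb R^r$. In this richer experiment, $\|R^\xi\|\le\epsilon''$ off an exponentially small event. Here $\epsilon''$ is as small as we like, provided the original $\Gamma$ was chosen small enough.

An entry of the original $R^\xi$ has the form $N^{-1}\sum_if_i\xi_{i,a}$. The vector $f$ is bounded and is independent of the truth given the richer data. Given $f$ and those data, let $\alpha$ be the posterior probability that this sum exceeds $\epsilon/r$.

Two posterior samples conditioned on that event have expected overlap at least $c\epsilon^2$ in coordinate $a$, by Cauchy–Schwarz. So two unconditioned samples have overlap above $c\epsilon^2/2$ with probability at least $c'\epsilon^2\alpha^2$. With $\epsilon''<c\epsilon^2/2$, it follows that $\mathbb E\alpha^2$ is exponentially small. The same argument applies to $-f$. ∎

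### S4 The correlation bound

Let $\chi_N=\mathbb E\|\langle\xi_2\xi_1^\top\rangle\|^2$ in the experiment with $N$ nodes and marks (5).

**Proposition S4.** There are $\Gamma$ and $\eta>0$ such that $\chi_n=O(1/n)$ for all $s,s'\ge0$ within $\eta/2$ of $s_0$.

*Proof.* Take $\Gamma$ and $Q_0$ from Lemma S3, and let $\eta\le\min(\eta_0,\epsilon)$. We choose $\epsilon$ at the end. The constants $C$ do not depend on $\epsilon$. The symbol $\omega$ denotes a deterministic bound with $\lim_{\epsilon\to0}\limsup_{n}\omega=0$.

**Step 1: choice of $N$.** More data can only increase $\chi_N$. So $\chi_N+1/n$ is nondecreasing in $N$ and lies in $[1/n,C]$. Hence some $N\in[n,n+\sqrt n]$ satisfies

$$
\chi_{N+1}-\chi_N=o(\chi_N+1/n).
$$

Fix this $N$ and write $\chi=\chi_N$. Call a quantity *negligible* if its norm is at most $\omega\chi+C_\epsilon/n$. The geometric mean of a negligible quantity and $\chi+1/n$ is negligible. It suffices to prove that $\chi$ itself is negligible.

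In the system on nodes $1,\dots,N$, define

$$
m_j=\langle U_j\rangle,\qquad b_j=\langle\xi_j\xi_1^\top\rangle,\qquad |b|^2=\frac1n\sum_j\|b_j\|^2,\qquad G_N=\mathbb E\,b_2b_2^\top,
$$

$$
S=\frac1n\sum_jb_j\otimes m_j,\qquad S(u)=\frac1n\sum_j(u\cdot m_j)\,b_j .
$$

Then $\operatorname{tr}G_N=\chi$, $\|S\|\le C|b|$, and $\mathbb E|b|^2\le C(\chi+1/n)$.

Now add a node $0$. Primes denote quantities in the larger system, and $b_0,m_0$ refer to the new node. Each $b_j$ is a conditional expectation of $b_j'$. Therefore $G_{N+1}-G_N\succeq0$, and both this matrix and $\mathbb E|b'-b|^2$ are negligible.

For $Y\in\{\xi,U-m,m\}$ and two posterior samples, put $\tau_Y=N^{-1}\sum_jY_j^1\cdot Y_j^2$. Then $\mathbb E\langle\tau_\xi^2\rangle\le\chi+C/n$.

If a bounded variable is within $C\epsilon$ of a constant off an exponentially small event, then so is each of its conditional expectations, with other constants. The averages over $j$ of $U_j^1\cdot m_j$, $\|m_j\|^2$, $m_j'\cdot m_j$ and $\|m_j'\|^2$ arise in this way from $\operatorname{tr}R^U$. So Lemma S3 gives, off an exponentially small event,

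$$
|\tau_\xi|+|\tau_{U-m}|\le C\epsilon,\qquad |m'-m|^2\le C\epsilon, \tag{6}
$$

$$
\big\langle|\tau_\xi|+|\tau_{U-m}|\big\rangle\le C\epsilon,\qquad \Big\|\frac1n\sum_jm_jm_j^\top-Q_0\Big\|\le C\epsilon. \tag{7}
$$

Call the data on $N$ nodes *good* if (7) holds. All conditional expectations below are bounded, so data that are not good contribute negligibly.

**Step 2: the new node.** Write $\bar A_{0j}B_{0j}=a_jP+g_jP^\perp$. Fix the old data. Let $\mathbb Q$ be the law under which the new edges are independent Bernoulli$(p)$, the new marks follow (5), and $y_0\sim N(0,I)$. Under $\mathbb Q$, the pairs $(a_j,g_j)$ are independent, centered and bounded by $C|\bar A_{0j}|$, with

$$
\mathbb E_{\mathbb Q}a_j^2=1+O(\eta),\qquad \mathbb E_{\mathbb Q}a_jg_j=s_0+O(\eta),\qquad \mathbb E_{\mathbb Q}g_j^2=s_0^2+O(\eta).
$$

Put $\varphi_u=e^{y_0\cdot\Lambda u-\|\Lambda u\|^2/2}$. The likelihood of the new data relative to $\mathbb Q$ is

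$$
\mathcal L=\varphi_{U_0}\prod_j\Big(1+\frac{a_j\,U_0\cdot U_j+g_j\,\xi_0\cdot\xi_j}{\sqrt n}\Big).
$$

Let $\mathbb E_0$ integrate $(U_0,\xi_0)$ under the prior, and set

$$
D_u=\mathbb E_0[\langle\mathcal L\rangle\mid U_0=u],\qquad D=\sum_u\nu_0(u)D_u,\qquad \mathcal N=\mathbb E_0\langle\xi_0\xi_1^\top\mathcal L\rangle .
$$

The true conditional law of the new data is $D\,d\mathbb Q$. Moreover $b_0=\mathcal N/D$ and $m_0=\sum_u\nu_0(u)uD_u/D$.

Call $W=Ce^{C\|y_0\|}\prod_j(1+t_j)$ a *weight* if each $t_j$ is a function of the $j$th new pair with $|t_j|\le C|\bar A_{0j}|/\sqrt n$ and $|\mathbb E_{\mathbb Q}t_j|\le C/n$. Products of weights are weights, and weights have bounded moments. Restricting $\mathbb E_0$ to one atom and using $\langle\mathcal L\rangle\ge e^{\langle\log\mathcal L\rangle}$ shows that $1/D$ is bounded by a weight.

Let $f=\sum_Jf_J$ be the Hoeffding decomposition of a function in the $N$ new pairs, with $y_0$ fixed. For every weight,

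$$
\mathbb E_{\mathbb Q}\big[\|f\|^2W\big]\le C\sum_J3^{|J|}\,\mathbb E_{\mathbb Q}\big[e^{C\|y_0\|}\|f_J\|^2\big]. \tag{8}
$$

Indeed, in one coordinate, for a constant $\alpha$ and a centered function $h$,

$$
\mathbb E[(\alpha+h)^2(1+t)]\le\alpha^2(1+|\mathbb Et|+\mathbb Et^2)+(2+C\delta)\,\mathbb Eh^2\le(1+C/n)(\alpha^2+3\mathbb Eh^2).
$$

Inequalities between positive quadratic forms tensorize, which gives (8).

**Step 3: factorization.** Put $c_u=\mathbb E[\xi\xi^\top\mid U=u]$ and

$$
e^{L_u}=\varphi_u\prod_j\Big(1+\frac{a_j\,u\cdot m_j}{\sqrt n}\Big),\qquad
\zeta_u=\frac1{\sqrt n}\sum_j\frac{g_jb_j}{1+a_j\,u\cdot m_j/\sqrt n},\qquad
\bar{\mathcal N}=\sum_u\nu_0(u)e^{L_u}c_u\zeta_u .
$$

We claim that, for every weight,

$$
\mathbb E\,\mathbb E_{\mathbb Q}\big[\|\mathcal N-\bar{\mathcal N}\|^2W\big]\ \text{ is negligible.} \tag{9}
$$

Expand $\mathcal L$, writing $U_j=m_j+(U_j-m_j)$. A term is specified by a set $J$ and a choice of $Y\in\{\xi,U-m,m\}$ at each $j\in J$. It belongs to the Hoeffding component $J$.

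In $\mathcal N$, terms with no choice $\xi$ vanish, because $\mathbb E[\xi_0\mid U_0]=0$. Terms with one choice $\xi$ and all other choices $m$ sum exactly to $\bar{\mathcal N}$. Every remaining term has one choice $\xi$ and a further choice $\xi$ or $U-m$.

For a fixed list of $k$ choices,

$$
N^{-k}\sum_{j_1,\dots,j_k}\big\|\langle\xi_1\otimes Y^{(1)}_{j_1}\otimes\dots\otimes Y^{(k)}_{j_k}\rangle\big\|^2=\Big\langle(\xi_1^1\cdot\xi_1^2)\prod_{l=1}^k\tau_{Y^{(l)}}\Big\rangle .
$$

After taking expectations, exchangeability lets us replace $\xi_1^1\cdot\xi_1^2$ by $\tau_\xi$. A sum of nonnegative terms over sets of size $k$ is at most $1/k!$ times the sum over all $k$-tuples. So (8) and (6) bound the quantity in (9) by

$$
\sum_{k\ge2}\frac{C^k}{k!}\,\mathbb E\big\langle\tau_\xi^2\,(|\tau_\xi|+|\tau_{U-m}|)\big\rangle\le C\epsilon(\chi+1/n)+Ce^{-cn}.
$$

This proves (9).

The same expansion applies to $D_u-e^{L_u}$, each of whose terms has a choice other than $m$. With $\Delta=\sum_u|D_u-e^{L_u}|$, we get $\mathbb E_{\mathbb Q}[\Delta^2W]\le C\epsilon$ for good data. All moments of $\Delta$ are bounded, by Jensen's inequality.

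**Step 4: linear response.** Define

$$
\bar D=\sum_u\nu_0(u)e^{L_u},\qquad \varpi_u=\frac{\nu_0(u)e^{L_u}}{\bar D},\qquad \zeta=\frac1{\sqrt n}\sum_jg_jb_j,\qquad
\beta=\sum_u\varpi_uc_u\big(\zeta-s_0S(u)\big).
$$

The quantity $\zeta_u-\zeta+s_0S(u)$ is a sum of independent terms. Its mean has norm at most $C(\eta+\delta)|b|$, and its variance is at most $C\delta^2|b|^2$. By (8),

$$
\mathbb E_{\mathbb Q}\big[\|\bar{\mathcal N}-\bar D\beta\|^2W\big]\le\omega|b|^2. \tag{10}
$$

Next let $\Xi=\Delta^kW$, with $k\in\{1,2\}$, and suppose the data are good. Hölder's inequality gives $\mathbb E_{\mathbb Q}\Xi^2\le\omega$. Resampling the $j$th new pair changes $D_u$, $e^{L_u}$ and $W$ by factors $1+O(\delta)$. So $\mathbb E_{\mathbb Q}[g_j^2\Xi]\le\omega$ as well.

This controls the diagonal part of $\|\zeta\|^2=n^{-1}\sum_{j,l}g_jg_l\operatorname{tr}(b_j^\top b_l)$. The off-diagonal part has $L^2(\mathbb Q)$ norm at most $C|b|^2$. Since $\|\beta\|\le C(\|\zeta\|+|b|)$, we obtain

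$$
\mathbb E_{\mathbb Q}\big[\|\beta\|^2\Delta^kW\big]\le\omega|b|^2. \tag{11}
$$

Now $\mathbb E\|b_0-\beta\|^2=\mathbb E\,\mathbb E_{\mathbb Q}[\|\mathcal N-D\beta\|^2/D]$. Combining (9), (10) and (11),

$$
\mathbb E\|b_0-\beta\|^2\ \text{ is negligible.} \tag{12}
$$

**Step 5: two moments of $\beta$.** Suppose the data are good. Up to $o_{\mathbb Q}(1)$,

$$
L_u=u\cdot\Big(\Lambda y_0+\sum_j\frac{a_jm_j}{\sqrt n}\Big)-\tfrac12u\cdot Q'u,
$$

where $Q'=Q_0+O(\epsilon)$ is the covariance of the vector in parentheses. The summands are $O(\delta)$. The central limit theorem and uniform integrability therefore give, for each fixed continuous $h$,

$$
\big|\mathbb E_{\mathbb Q}[\bar D\,h(\varpi)]-\mathbb E\,h\big(\mathbb P(U=\cdot\mid Q_0^{1/2}U+z)\big)\big|\le\omega. \tag{13}
$$

The bound is uniform over $Q_0$ in the compact set $\mathcal M$. Below, $\Sigma_U$ and $\Sigma_\xi$ refer to $Q_0$.

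Let $f=f(L)$ be smooth, with $f$ and its first three derivatives bounded by $C\sum_ue^{L_u}$. Expand in the contributions of the pairs $j\ne l$ to $L$. Since the $g_j$ are centered,

$$
\begin{aligned}
\mathbb E_{\mathbb Q}[g_j^2f]&=s_0^2\,\mathbb E_{\mathbb Q}f+O(\eta+\delta),\\
\sqrt n\,\mathbb E_{\mathbb Q}[g_jf]&=s_0\sum_u(u\cdot m_j)\,\mathbb E_{\mathbb Q}\partial_uf+O(\eta+\delta),\\
n\,\mathbb E_{\mathbb Q}[g_jg_lf]&=s_0^2\sum_{u,u'}(u\cdot m_j)(u'\cdot m_l)\,\mathbb E_{\mathbb Q}\partial_u\partial_{u'}f+O(\eta+\delta).
\end{aligned}
$$

Summing against the $b_j$, and writing $\hat G=n^{-1}\sum_jb_jb_j^\top$, gives

$$
\mathbb E_{\mathbb Q}[\zeta\zeta^\top f]=s_0^2\,\hat G\,\mathbb E_{\mathbb Q}f+O(\|S\|^2+\omega|b|^2), \tag{14}
$$

$$
\mathbb E_{\mathbb Q}[\zeta f]=s_0\sum_uS(u)\,\mathbb E_{\mathbb Q}\partial_uf+O(\omega|b|). \tag{15}
$$

Apply (14) to $f=\bar D\varpi_u\varpi_{u'}$. Use (11) to replace $D$ by $\bar D$, and then use (13). This yields

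$$
\mathbb E_{\mathbb Q}[D\,\beta\beta^\top]=T(\hat G)+O(\|S\|\,|b|+\omega|b|^2),\qquad T(H)=s_0^2\,\mathbb E[\Sigma_\xi H\Sigma_\xi]. \tag{16}
$$

Next put $\bar m=\sum_u\varpi_uu$, and apply (15) to $f=e^{L_u}\bar m$. Here

$$
\partial_{u'}f=\mathbf 1\{u'=u\}f+e^{L_u}\varpi_{u'}(u'-\bar m).
$$

The first term cancels the centering $s_0S(u)$ in $\beta$. In the second, $\sum_{u'}\varpi_{u'}(u'\cdot m_j)(u'-\bar m)$ is the covariance matrix of $\varpi$ applied to $m_j$. Also $\|Dm_0-\bar D\bar m\|\le C\Delta$. Hence (13) gives

$$
\mathbb E_{\mathbb Q}[D\,\beta\otimes m_0]=T_\times S+O(\omega|b|),\qquad T_\times(b\otimes m)=s_0\,\mathbb E[\Sigma_\xi b\otimes\Sigma_Um]. \tag{17}
$$

The linear maps $T$ and $T_\times$ are self-adjoint and positive semidefinite. By (4), their operator norms are at most $\rho^2$ and $\rho$.

**Step 6: closing the equations.** We have

$$
S'-S=\frac1n\sum_{j=1}^N\big[(b_j'-b_j)\otimes m_j'+b_j\otimes(m_j'-m_j)\big]+O(1/n).
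$$

By Step 1 and (6), $\mathbb E\|S'-S\|^2$ is negligible.

In the larger system, the nodes other than node $1$ are exchangeable. Therefore

$$
\mathbb E\|S'\|^2=\frac Nn\,\mathbb E[(b_0\otimes m_0)\cdot S']+O(1/n).
$$

Replace $S'$ by $S$, and $b_0$ by $\beta$ using (12). Since $S$ depends only on the old data, (17) gives

$$
\mathbb E\|S\|^2\le\rho\,\mathbb E\|S\|^2+\text{negligible}.
$$

As $\rho<1$, the quantity $\mathbb E\|S\|^2$ is negligible.

Finally, $G_{N+1}=\mathbb E\,b_0b_0^\top$, and $\mathbb E\hat G-G_N$ is negligible. So (12) and (16) show that $G_{N+1}-T(G_N)$ is negligible. By Step 1, $G_N-T(G_N)$ is negligible too. Since $T$ has norm at most $\rho^2<1$, it follows that $\chi=\operatorname{tr}G_N\le\omega\chi+C_\epsilon/n$.

Choose $\epsilon$ so that $\omega\le1/2$ for large $n$. Then $\chi_n\le\chi\le2C_\epsilon/n$. ∎

### S5 Proof of Theorem 3.1

We may assume $\xi\not\equiv0$. Fix $s_0<s_c$, take $\eta$ from Proposition S4, and let $s,s'\ge0$ be within $\eta/2$ of $s_0$.

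Let $\widetilde{\mathbb P}'$ be the law of the graph and the marks (5) on $n$ nodes. Let $\widetilde{\mathbb P}$ be the same law, except that pairs with the second mark are edges with probability $p$. Forgetting the marks sends these laws exactly to $\mathbb P_{\nu_{s'}}$ and $\mathbb P_{\nu_s}$.

Reveal all marks and all pairs with the first mark. These have the same law in both experiments. Then reveal the remaining pairs one at a time. Under $\widetilde{\mathbb P}'$, the next pair $\{i,j\}$ is an edge with conditional probability

$$
p+\frac{\sigma(s'-s)}{\eta\sqrt n}\,\mathbb E[\xi_i\cdot\xi_j\mid\text{past}].
$$

We have $|s'-s|\le\eta$ and $\mathrm{KL}(\mathrm{Ber}(p')\,\|\,\mathrm{Ber}(p))\le(p'-p)^2/\sigma^2$. Conditioning on all the data of the extended experiment can only increase the second moment of a conditional mean. The chain rule and data processing therefore give

$$
\mathrm{KL}(\mathbb P_{\nu_{s'}}\|\mathbb P_{\nu_s})\le\mathrm{KL}(\widetilde{\mathbb P}'\|\widetilde{\mathbb P})\le\binom n2\frac{r\chi_n}{n}=O(1).
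$$

Bounded divergence implies contiguity, because $\mathbb P'(E)\log(1/\mathbb P(E))\le\mathrm{KL}(\mathbb P'\|\mathbb P)+\log2$ for every event $E$. Exchanging $s$ and $s'$ gives mutual contiguity.

Mutual contiguity is thus an equivalence relation on $[0,s_c)$ with relatively open classes. The interval is connected, so there is only one class. ∎

### S6 Proofs of Theorems 3.2 and 3.3 and Corollary 3.4

By Lemmas S1 and S2, thresholding $n^{-1}\log Z_{\nu'}$ separates $\mathbb P_\nu$ from $\mathbb P_{\nu'}$ exponentially whenever $\bar F(\nu,\nu')<F(\nu')$. We always have $\bar F(\nu,\nu')\le F(\nu)$. Gaussian convolution is injective, so equality implies that, for some $Q$ and $O$,

$$
Q_*=O^\top QO\ \text{ is a maximizer of }\nu,\qquad OQ_*^{1/2}X\overset{d}{=}Q^{1/2}X'. \tag{18}
$$

**Theorem 3.2.** For $s>s_c$ we have $\bar F(\nu_0,\nu_s)\le F(\nu_0)<F(\nu_s)$. ∎

**Theorem 3.3.** By Theorem 3.1, a regular model is mutually contiguous with its visible model. Orthogonal maps do not change the law of the graph. This proves the first assertion.

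For the second, label the models so that $F(\nu)\le F(\nu')$, and suppose that they are not exponentially separated. Then $\bar F(\nu,\nu')=F(\nu)=F(\nu')$, so (18) holds. It gives $\Phi_{\nu'}(Q)=\Phi_\nu(Q_*)=F(\nu')$, so $Q$ is a maximizer of $\nu'$. Applying the pseudoinverse of $Q^{1/2}$ to (18) shows that $O$ sends $\nu^\circ$ to $\nu'^\circ$. ∎

**Corollary 3.4.** By Lemma 2.2(b), $\nu^\circ$ has the same maximizers as $\nu$. So it is regular and equals its own visible model. Part (b) now follows from contiguity. For the first claim in (a), contiguity lets us assume $\nu=\nu^\circ$.

There are finite sets $\Theta_{k,n}\subset\Theta_k$, of size polynomial in $n$, such that every $\nu'\in\Theta_k$ satisfies $Z_{\nu'}\le CZ_{\nu''}$ pointwise for some $\nu''\in\Theta_{k,n}$. To construct them, round the atoms toward zero on a grid of mesh $n^{-3}$. Multiply the masses by $(1+1/n)^{-1}$, round them up to multiples of $n^{-2}$, and give the remaining mass to one atom.

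Markov's inequality gives $\mathbb P_\nu(Z_{\nu''}>tZ_\nu)\le1/t$. A union bound yields

$$
\ell_{\bar K}-\ell_{\kappa(\nu)}\le\ell_{\bar K}-\log Z_\nu=O_{\mathbb P}(\log n).
$$

Now let $k<\kappa(\nu)$. For every maximizer $Q_*$, the vector $Q_*^{1/2}X$ has $\kappa(\nu)$ atoms. So (18) fails for all $\nu'\in\Theta_k$. By continuity and compactness, $\max_{\Theta_k}\bar F(\nu,\cdot)<F(\nu)$. Lemmas S1 and S2, with a union bound over $\Theta_{k,n}$, give $\ell_{\bar K}-\ell_k\ge cn$ with probability tending to one. Hence $\hat K=\kappa(\nu)$ with probability tending to one.

If $\mathbb EX=0$, the edges have mean $p$ and are uncorrelated. The edge density therefore satisfies $\hat p-p=O_{\mathbb P}(\sigma/n)$. Substituting $\hat p$ changes every $\log Z_{\nu'}$ by at most

$$
\frac{C|\hat p-p|}{p\sqrt n}\sum_e|\bar A_e|=O_{\mathbb P}(\sqrt n).
$$

This is smaller than $n^{3/4}$, so the conclusion is unchanged. ∎

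### S7 Proof of Theorem 3.5

Here $\Sigma_\xi=w$, so (4) gives $s_c^2\,\mathbb Ew^2\le1$.

For the equality, work in the span of $U$, so that $\Omega=\mathbb EUU^\top$ is positive definite. Let $s\in[1,1/\pi]$, and let $\psi$ be the function for the unscaled vector $(U,\xi)$. Rescale $Q$ to a matrix $\Gamma$ with blocks $\Gamma_1$, $\theta$ and $\gamma$, as in Section S1.

Let $h(\Gamma)$ be the conditional entropy of $U$ given $y=\Gamma^{1/2}(U,\xi)+z$. Let $\psi_\pm$ be the function $\psi$ for a uniform sign. Since $\psi(\Gamma)=\frac12\mathbb E\|\Gamma^{1/2}(U,\xi)\|^2-I(U,\xi;y)$, the chain rule for mutual information gives

$$
\Phi=\text{const}-\frac{\|\Gamma_1-\lambda^2\Omega\|^2}{4\lambda^2}-\frac{\|\theta\|^2}{2\lambda s}-\frac{\gamma^2}{4s^2}+\pi\psi_\pm(\gamma)+h(\Gamma).
$$

We have $0\le h\le\log K$ and $0\le\psi_\pm(\gamma)\le\gamma/2$. So all maximizers, of both the split and the coarse model, lie in the convex set

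$$
\mathcal R=\{\Gamma\succeq0:\ \|\Gamma_1-\lambda^2\Omega\|\le C\lambda,\ \|\theta\|\le C\sqrt\lambda,\ \gamma\le C\}.
$$

For large $\lambda$ and $\Gamma\in\mathcal R$, atoms $x,x'$ in different blocks satisfy $(x-x')\cdot\Gamma(x-x')\ge c\lambda^2$.

The derivatives of $h$ of orders one to three are at most $\vartheta=Ce^{-c\lambda^2}$ on $\mathcal R$. To see this, condition on the true atom $x$, and let $L$ be the Gaussian vector of log-likelihoods of the atoms. Each derivative in $\Gamma$ acts as a constant-coefficient differential operator in $L$ on minus the log posterior mass of the true block. The derivatives of that function are bounded by a constant times the posterior mass of the other blocks. That mass is at most $C\sum_{x'}e^{(L_{x'}-L_x)/2}$, summed over atoms outside the true block. Each summand has mean $e^{-(x-x')\cdot\Gamma(x-x')/8}$.

Consequently, for large $\lambda$ and fixed $\gamma$, the function $\Phi$ is strictly concave in $(\Gamma_1,\theta)$ on $\mathcal R$. It is even in $\theta$, so every maximizer has $\theta=0$. Also, the coarse maximizer $\Gamma_*$ is unique. With $t=\|\Gamma_1-\Gamma_*\|$,

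$$
\Phi(\Gamma_1,0,0)\le F(\nu_0)-\frac{t^2}{8\lambda^2}.
$$

The posterior variance of a sign is at most one. Its mean is at most $1/(1+\gamma)$, the error of the best linear estimator. By (1), $\psi_\pm''(\gamma)\le1/(2(1+\gamma))$. Hence $\psi_\pm(\gamma)\le\gamma^2/4-c\gamma^3$ for $\gamma\le C$.

At $\theta=0$ and $\gamma=0$, (1) gives $\partial_\gamma\psi=0$. It also gives $\partial^2_\gamma\psi=\frac12\mathbb Ew^2$ when $\Gamma_1=\Gamma_*$. Moving $\Gamma_1$ changes this second derivative by at most $C\vartheta t$. Expanding $h$ to third order in $\gamma$, we obtain

$$
\Phi(\Gamma_1,0,\gamma)-F(\nu_0)\le\frac{\gamma^2}4\Big(\mathbb Ew^2-\frac1{s^2}\Big)-\frac{t^2}{8\lambda^2}+C\vartheta t\gamma^2-c'\gamma^3 .
$$

Take $s=(\mathbb Ew^2)^{-1/2}$, which lies in $[1,1/\pi]$. After maximizing over $t$, the right side is at most $C\lambda^2\vartheta^2\gamma^4-c'\gamma^3$. This is nonpositive for large $\lambda$. Hence $F(\nu_s)=F(\nu_0)$, and $s_c=(\mathbb Ew^2)^{-1/2}$.

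For $s<s_c$, the only maximizer is the coarse one, which has full rank on the span of $U$. So $\nu_s$ is regular with $\kappa=K$.

For $s_c<s\le1/\pi$, every maximizer lies in $\mathcal R$ and has $\gamma>0$. The projection on its range therefore separates all $K+1$ atoms. By Lemma 2.2(a), the orthogonal remainder has conditional mean zero given the projection, so it vanishes. Thus $\nu_s$ is regular with $\kappa=K+1$. ∎
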